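# Convergence results for accretive operators, nonexpansive semigroups and strict pseudocontractions beyond uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak gave a viscosity scheme in Hilbert space for finding a zero of a maximal monotone operator that is also fixed by a nonexpansive semigroup and a strict pseudocontraction. We add a relaxation parameter and study the scheme for m-accretive operators in a uniformly smooth Banach space. We assume that a common solution exists, that the means are left regular, and that a proper average of the pseudocontraction with the identity is nonexpansive. We prove that parameters giving strong convergence to a solution for all such data exist if and only if the space is strictly convex. The unrelaxed scheme converges whenever the resolvents form a strongly quasi-nonexpansive sequence, with no condition on differences of consecutive means or parameters. For the semigroup alone, uniform smoothness is the only geometric assumption needed.

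**MSC:** 47H09; 47H10; 47H20

**Keywords:** accretive operator; left regular means; nonexpansive semigroup; strict pseudocontraction; uniformly smooth space

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real smooth Banach space $E$ with normalized duality mapping $j$. A mapping $V:K\to K$ is *nonexpansive* if it is 1-Lipschitz, and $F(V)$ denotes its set of fixed points.

The anchored iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Vx_n$$
goes back to Halpern [10] in 1967. Moudafi [14] replaced $u$ by $f(x_n)$, where $f$ is a contraction. Marino and Xu [13] added a *strongly positive* bounded linear operator $A$, that is, one satisfying $\langle Ax,j(x)\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$.

A mapping $T:K\to K$ is a *strict pseudocontraction* (see [2]) if $B=I-T$ satisfies, for some $\eta>0$,
$$\langle Bx-By,j(x-y)\rangle\ge\eta\|Bx-By\|^2,\qquad x,y\in K. \tag{1.1}$$
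Write $T_\delta=\delta I+(1-\delta)T$. We shall assume that $T_\kappa$ is nonexpansive for some $\kappa\in[0,1)$. This holds for every $\kappa$-strict pseudocontraction of a Hilbert space.

An operator $M:E\to2^E$ is *m-accretive* if $\langle x'-y',j(x-y)\rangle\ge0$ for $x'\in Mx$ and $y'\in My$, and $I+\lambda M$ is onto for all $\lambda>0$. Its resolvents $J_\lambda=(I+\lambda M)^{-1}$ are nonexpansive, with fixed point set $M^{-1}(0)$. In Hilbert space these operators are the maximal monotone ones.

For a nonexpansive semigroup $\mathcal S$ with averages $T(\mu_n)$, consider
$$\begin{cases}y_n=(1-\theta_n)x_n+\theta_nJ_{\lambda_n}\big(\delta_nx_n+(1-\delta_n)Tx_n\big),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)T(\mu_n)y_n.\end{cases} \tag{1.2}$$
In 2012, Cholamjiak [8] proved strong convergence of (1.2) in Hilbert space for $\theta_n=1$ and constant $\beta_n\in(0,1)$. His hypotheses include
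$$\|\mu_{n+1}-\mu_n\|\to0,\qquad \delta_{n+1}-\delta_n\to0,\qquad \lambda_{n+1}-\lambda_n\to0. \tag{1.3}$$
In Hilbert space, conditions of this kind can be avoided by the methods of [1, 12]. Our main concern is the geometry of the space.

Even for the semigroup alone, the Banach space theorems known to us use one of three assumptions. Shioji and Takahashi [18] require uniform convexity, as does the recent implicit scheme of Soori, Agarwal and O'Regan [20]. Lau, Miyake and Takahashi [11], Saeidi [17], and Piri and Kumam [15] require a compact domain, although they need only a smooth norm. The results of [9, 19] require a uniformly asymptotically regular semigroup.

Uniform convexity enters through Bruck's theorem [5], which makes long averages approximate fixed points and is a central step in [8]. This step fails in uniformly smooth spaces. Give $\mathbb R^2$ a smooth norm, invariant under changes of sign of the coordinates, with $\|(1,0)\|=\|(1,1)\|=1$. Then $U(s,r)=(-s,1-|s|)$ is nonexpansive with unique fixed point $(0,1)$. Yet the Cesàro means of the orbit of $(1,0)$ tend to $(0,0)$.

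In this paper we replace that step by a comparison of two convex functions whose derivatives agree on $F(\mathcal S)$. Under the hypotheses of Theorem 3.1, this gives the following results in uniformly smooth spaces, without compactness or asymptotic regularity.

- The unrelaxed scheme converges without (1.3), under a resolvent condition that is automatic in uniformly convex spaces.
- With slowly vanishing $\theta_n$, the scheme converges for every m-accretive $M$ if $E$ is strictly convex. If $E$ is not strictly convex, there are data for which every choice of parameters fails.
- For the semigroup alone, no convexity assumption is needed.

We also treat reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, under condition (E2) below.

## 2 Preliminaries and lemmas

Let $S$ be a semigroup, and let $\mathcal S=\{T(s):s\in S\}$ consist of nonexpansive self-mappings of $K$ with $T(st)=T(s)T(t)$. We assume that the common fixed point set $F(\mathcal S)$ is nonempty.

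Let $X$ be a subspace of $\ell^\infty(S)$ that contains $1$ and all functions $s\mapsto\langle T(s)x,x^*\rangle$ with $x\in K$, $x^*\in E^*$. We require $X$ to be invariant under the translations $(l_th)(s)=h(ts)$. A *mean* is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. By the Hahn–Banach theorem it extends to a mean on $\ell^\infty(S)$.

We fix a *left regular* sequence of means $\{\mu_n\}$, meaning that $\|l_t^*\mu_n-\mu_n\|\to0$ for each $t\in S$. Any weak* cluster point $\mu$ of this sequence is *left invariant*: $l_t^*\mu=\mu$ for all $t$.

We assume one of the following.

**(E1)** $E$ is uniformly smooth.

**(E2)** $E$ is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. In addition, either $E$ is uniformly convex, or $X$ contains $s\mapsto\|T(s)x-v\|^2$ for all $x,v\in K$.

The formula $\langle T(\mu)x,x^*\rangle=\mu_s\langle T(s)x,x^*\rangle$ defines a nonexpansive mapping $T(\mu)$ that fixes $F(\mathcal S)$ pointwise. It satisfies $T(\mu)x\in\overline{co}\{T(s)x:s\in S\}$; see [11].

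Put $\varphi(x)=\frac12\|x\|^2$. Then
$$\langle y,j(x)\rangle\le\varphi(x+y)-\varphi(x)\le\langle y,j(x+y)\rangle. \tag{2.1}$$
On bounded sets, $j$ is uniformly continuous from the norm to the weak* topology. Under (E1) it is uniformly continuous in norm on such sets.

A *generalized limit* is a mean $L$ on $\ell^\infty(\mathbb N)$ that vanishes on null sequences. Given $L$ and a bounded sequence $a=\{a_n\}$ in $E$, set
$$\rho_a(v)=L\,\varphi(v-a_n).$$
By (2.1), this continuous convex function is Gâteaux differentiable on $E$, with
$$\langle h,\rho_a'(v)\rangle=L\langle h,j(v-a_n)\rangle .$$
Under (E1), $\rho_a'$ is uniformly continuous in norm on bounded sets. The same facts hold for any bounded family and any mean on its index set.

Let $D(a,b)=\varphi(a)-\varphi(b)-\langle a-b,j(b)\rangle\ge0$. For bounded sequences $a,b$ and $w\in E$,
$$L\,D(a_n-w,b_n-w)=0\quad\Longrightarrow\quad\rho_a'(w)=\rho_b'(w). \tag{2.2}$$
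Indeed, $h\mapsto L\,D(a_n-w+h,b_n-w)$ then has a minimum at $0$, so its derivative there vanishes.

We use two standard consequences of accretivity and the resolvent identity. For $w\in M^{-1}(0)$ and $r,\lambda>0$,
$$\|J_\lambda v-w\|\le\big\|\tfrac12(v+J_\lambda v)-w\big\|,\qquad \|J_rv-J_\lambda v\|\le\Big|1-\frac r\lambda\Big|\,\|v-J_\lambda v\|. \tag{2.3}$$

**Lemma 2.1** [16, 22] *Let $V:K\to K$ be nonexpansive with $F(V)\neq\emptyset$. For $u\in K$, the solution of $v_\tau=\tau u+(1-\tau)Vv_\tau$ converges strongly as $\tau\downarrow0$. Its limit $Q_Vu$ is the unique $z\in F(V)$ with*
$$\langle u-z,j(w-z)\rangle\le0,\qquad w\in F(V). \tag{2.4}$$
*The mapping $Q_V$ is nonexpansive. It is called the sunny nonexpansive retraction onto $F(V)$.*

*Proof* Under (E1) this is Reich's theorem. We recall the standard argument under (E2). Accretivity of $I-V$ gives $\langle v_\tau-u,j(v_\tau-w)\rangle\le0$ for $w\in F(V)$. In particular, $\|v_\tau-w\|\le\|u-w\|$.

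Let $\tau_n\to0$, put $a_n=v_{\tau_n}$, and take any generalized limit $L$. Since $a_n-Va_n\to0$, the minimizers of $\rho_a$ on $K$ form a nonempty closed convex $V$-invariant set. Its unique point $z$ nearest to a given fixed point of $V$ is itself fixed. Thus
$$L\|a_n-z\|^2\le L\langle u-z,j(a_n-z)\rangle\le0.$$
A subsequence therefore converges to $z$, and $z$ satisfies (2.4). Adding (2.4) for two solutions shows that they coincide, so the whole curve converges. Each $u\mapsto v_\tau$ is nonexpansive, hence so is $Q_V$. □

**Lemma 2.2** *Let $V$ be as above, and let $\rho:E\to\mathbb R$ be continuous, convex and Gâteaux differentiable.*

(i) *If $\rho\circ V\le\rho$ on $K$, then $\rho\circ Q_V\le\rho$ on $K$.*

(ii) *$\rho\circ Q_V\le\rho$ on $K$ if and only if $\langle u-Q_Vu,\rho'(Q_Vu)\rangle\ge0$ for all $u\in K$.*

*Proof* Part (i) follows from $\rho(v_\tau)\le\tau\rho(u)+(1-\tau)\rho(v_\tau)$. By (2.4), $Q_V$ is constant on the segment from $Q_Vu$ to $u$. Differentiating $\rho$ along this segment gives necessity in (ii), and convexity gives sufficiency. □

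**Lemma 2.3** *Suppose that $T$ satisfies (1.1), that $T_\kappa$ is nonexpansive, and that $\{\delta_n\}$ lies in a compact subset of $(\kappa,1)$. Let $w\in F(T)$ and let $\{v_n\}\subset K$ be bounded. If $\|v_n-w\|-\|T_{\delta_n}v_n-w\|\to0$, then $v_n-Tv_n\to0$.*

*Proof* Otherwise we may assume that $\|Bv_n\|\ge\varepsilon>0$ for all $n$. The convex function $h_n(\tau)=\varphi(v_n-\tau Bv_n-w)$ satisfies $h_n(1-\kappa)\le h_n(0)$. Apply (1.1) to $v_n-\tau Bv_n\in K$ and $w$. Since $B$ is Lipschitz, we obtain, uniformly in $n$,
$$h_n(\tau)-h_n(0)\le-\tau\langle Bv_n,j(v_n-\tau Bv_n-w)\rangle\le-\tau\eta\varepsilon^2+O(\tau^2).$$
Hence $h_n(\tau_0)\le h_n(0)-\zeta$ for some $\zeta>0$ and $0<\tau_0<1-\sup_n\delta_n$. Convexity on $[\tau_0,1-\kappa]$ gives $h_n(1-\delta_n)\le h_n(0)-\zeta(\delta_n-\kappa)$, a contradiction. □

The next lemma is an averaged relative of the lemmas of Xu [23] and Maingé [12].

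**Lemma 2.4** *Let $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sigma>0$. Let $s_n\ge0$ and $b_n$ be bounded, with*
$$s_{n+1}\le(1-\sigma\alpha_n)s_n+\alpha_nb_n$$
*for large $n$. If $s_n\not\to0$, there is a generalized limit $L$ with $L(b_n)>0$ such that the following hold for all bounded real sequences $\{d_n\}$, $\{h_n\}$.*

(i) *If $d_{n+1}\le d_n+O(\alpha_n)$, then $L|d_{n+i+1}-d_{n+i}|=0$ for each $i\ge0$.*

(ii) *If $0<\theta_n\to0$, $\alpha_n/\theta_n$ decreases to $0$, and $d_{n+1}\le d_n+\theta_nh_n$, then $L(h_n)\ge0$ and $L|d_{n+1}-d_n|=0$.*

*Proof* Choose $\varepsilon>0$ with $s_n>2\varepsilon$ infinitely often. We claim that there are integer intervals $I_k=[m_k,n_k)$, with $m_k\to\infty$, on which $s_n>\varepsilon$ and for which $\Lambda_k=\sum_{I_k}\alpha_n$ satisfies
$$\inf_k\Lambda_k>0,\qquad\liminf_k\,(s_{n_k}-s_{m_k})/\Lambda_k\ge0.$$
If $s_n>\varepsilon$ eventually, take intervals with $\Lambda_k\to\infty$. Otherwise take $n_k\to\infty$ with $s_{n_k}>2\varepsilon$, and let $m_k-1$ be the last earlier index at which $s_n\le\varepsilon$. Since $s_{n+1}\le s_n+O(\alpha_n)$, we have $s_{m_k}\le3\varepsilon/2$ for large $k$, and the claim follows.

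For a free ultrafilter $\mathcal U$ on $\mathbb N$, define
$$L(a_n)=\lim_{k\to\mathcal U}\Lambda_k^{-1}\sum_{n\in I_k}\alpha_na_n .$$
Summing the recursion over $I_k$ gives $L(b_n)\ge\sigma\varepsilon$.

In (i), $|d_{n+1}-d_n|\le d_n-d_{n+1}+O(\alpha_n)$. Hence
$$\sum_{I_k}|d_{n+i+1}-d_{n+i}|=O(1+\Lambda_k)=O(\Lambda_k).$$
The assertion follows because $\max_{I_k}\alpha_n\to0$.

In (ii), summation by parts gives $\sum_{I_k}(\alpha_n/\theta_n)(d_{n+1}-d_n)\to0$, so $L(h_n)\ge0$. Also $|d_{n+1}-d_n|\le d_n-d_{n+1}+O(\theta_n)$, whence
$$\sum_{I_k}(\alpha_n/\theta_n)|d_{n+1}-d_n|=O(\Lambda_k).$$
Since $\max_{I_k}\theta_n\to0$, the last assertion follows. □

Although $T(\mu)x$ need not be a fixed point, its orbit is smaller than that of $x$. Put $\Delta(x)=\sup_{s}\|T(s)x-x\|$. The final estimate in the next proof adapts the Baillon–Turett argument that uniformly smooth spaces have normal structure.

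**Lemma 2.5** *Under (E1), there is $c\in(0,1)$, depending only on $E$, such that $\Delta(T(\mu)x)\le c\,\Delta(x)$ for every $x\in K$ and every left invariant mean $\mu$ on $X$.*

*Proof* We may assume $\Delta(x)>0$. Put
$$q=T(\mu)x,\qquad r=\frac{\Delta(q)}{\Delta(x)},\qquad a_t=\frac{T(t)x-q}{\Delta(x)},$$
and extend $\mu$ to a mean $\nu$ on $\ell^\infty(S)$. Left invariance and nonexpansiveness give
$$\nu_s\langle a_{ts},x^*\rangle=0\quad(x^*\in E^*),\qquad\|a_{ts}-a_t\|\le1.$$
It follows that $\|a_t\|\le1$. Moreover, for $t,t'\in S$,
$$\|q-T(t')q\|\le\nu_s\|T(t'ts)x-T(t')q\|\le\nu_s\|T(ts)x-q\|.$$
Thus $r^2\le\nu_s\|a_{ts}\|^2$ for every $t$.

Fix $t_0\in S$ and $N\in\mathbb N$, and put $\xi_k=a_{t_0s_1\cdots s_k}$ for $1\le k\le N+1$. Let $\mathbb E=\nu_{s_1}\cdots\nu_{s_{N+1}}$ be the iterated mean, with $s_{N+1}$ innermost. Then $\|\xi_i-\xi_k\|\le1$ and $\mathbb E\|\xi_k\|^2\ge r^2$. Also $\mathbb E\langle\xi_k,\psi\rangle=0$ for every bounded $E^*$-valued function $\psi$ of $s_1,\dots,s_{k-1}$.

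Let $m_k=N^{-1}\sum_{i\le k}\xi_i$ for $0\le k\le N$, and let $\omega_0$ be the modulus of continuity of $j$ on the unit ball. By (2.1),
$$\varphi(m_k)\le\varphi(m_{k-1})+N^{-1}\langle\xi_k,j(m_{k-1})\rangle+N^{-1}\omega_0(1/N).$$
Hence $\mathbb E\|m_N\|\le\varepsilon_N:=\sqrt{2\omega_0(1/N)}$. In particular, some $i\le N$ satisfies $\mathbb E\langle\xi_i,j(\xi_{N+1})\rangle\le\varepsilon_N$. Write $a=\xi_i$ and $b=\xi_{N+1}$, and note that $\mathbb E\langle b,j(a)\rangle=0$.

By uniform smoothness, there is $\tau>0$ such that $\|v+\tau h\|+\|v-\tau h\|\le2+\tau/2$ whenever $\|v\|,\|h\|\le1$. Taking $v=a-b$ and $h=b$ gives
$$2+\tau/2\ge\mathbb E\big[\langle a-b+\tau b,j(a)\rangle+\langle b-a+\tau b,j(b)\rangle\big]\ge(2+\tau)r^2-\varepsilon_N.$$
Letting $N\to\infty$ proves the lemma with $c^2=(2+\tau/2)/(2+\tau)$. □

The following lemma is our substitute for Bruck's theorem. Iterating an orbit-shrinking map is an idea of Casini and Maluta [7], and the retraction under (E2) follows Bruck [3].

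**Lemma 2.6** *There is a sunny nonexpansive retraction $Q_1$ of $K$ onto $F(\mathcal S)$. Let $L$ be a generalized limit, let $\{y_n\}\subset K$ be bounded, and put $q_n=T(\mu_n)y_n$. If $\rho_y=\rho_q$ on $F(\mathcal S)$, then $\rho_q\circ Q_1\le\rho_q$ on $K$.*

*Proof* The constructions of $Q_1$ below do not depend on $L$ or $\{y_n\}$. Write $\rho=\rho_q$, extend each $\mu_n$ to a mean $\nu_n$ on $\ell^\infty(S)$, and set
$$g(v)=L\big[(\nu_n)_s\,\varphi(v-T(s)y_n)\big].$$
Jensen's inequality gives $\rho\le g$ on $E$, while $g\le\rho_y=\rho$ on $F(\mathcal S)$. Thus $g-\rho$ attains its minimum over $E$ at every point of $F(\mathcal S)$, and
$$g=\rho,\qquad g'=\rho'\qquad\text{on }F(\mathcal S). \tag{2.5}$$
By left regularity, $q_n-T(l_t^*\mu_n)y_n\to0$. The point $T(l_t^*\mu_n)y_n$ is the $\nu_n$-average of $s\mapsto T(t)T(s)y_n$. Jensen's inequality therefore also gives
$$\rho(T(t)v)\le g(v),\qquad t\in S,\ v\in K. \tag{2.6}$$

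*Case (E1).* Let $P=T(\mu)$ with $\mu$ left invariant. By Lemma 2.5,
$$\|P^{k+1}v-P^kv\|\le\Delta(P^kv)\le c^k\Delta(v).$$
Since $\Delta$ is 2-Lipschitz, $Rv=\lim_kP^kv$ defines a nonexpansive retraction onto $F(\mathcal S)$. Put $Q_1=Q_R$. With $\epsilon(v)=\|v-Rv\|$, we have
$$\|P^kv-Rv\|\le\min\{1,\,2c^k/(1-c)\}\,\epsilon(v).$$

Fix $u\in K$ and $w\in F(\mathcal S)$. The convex set $K_0=\{v\in K:\|v-w\|\le\|u-w\|\}$ is invariant under $P$ and $R$. Let $\omega$ be the modulus of continuity of $g'-\rho'$ on $K_0$. By (2.6) and convexity, $\rho\circ P\le g$. For $v\in K_0$, the mean value theorem and (2.5) at $Rv$ then yield
$$\rho(P^{k+1}v)-\rho(P^kv)\le(g-\rho)(P^kv)\le\|P^kv-Rv\|\,\omega(\epsilon(v)).$$
Summing over $k$ gives
$$\rho(Rv)\le\rho(v)+2(1-c)^{-2}\epsilon(v)\,\omega(\epsilon(v)).$$
The points $v_\tau=\tau u+(1-\tau)Rv_\tau$ lie in $K_0$ and satisfy $\epsilon(v_\tau)=O(\tau)$. Hence
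$$\rho(v_\tau)\le\tau\rho(u)+(1-\tau)\rho(v_\tau)+o(\tau).$$
Rearranging, dividing by $\tau$ and letting $\tau\downarrow0$ gives $\rho(Q_1u)\le\rho(u)$.

*Case (E2).* We first show that $g\circ T(t)\le g$ on $K$. If $X$ contains the squared distance functions, left regularity gives
$$g(T(t)v)=L\big[(\mu_n)_s\,\varphi(T(t)v-T(ts)y_n)\big]\le g(v).$$
Suppose instead that $E$ is uniformly convex. For $w\in F(\mathcal S)$,
$$0=g(w)-\rho(w)=L\big[(\nu_n)_s\,D(T(s)y_n-w,q_n-w)\big].$$
On a bounded set, uniform convexity provides for each $\varepsilon>0$ some $\zeta>0$ with $D(a,b)\ge\zeta(\|a-b\|-\varepsilon)$. Thus $L[(\nu_n)_s\|T(s)y_n-q_n\|]=0$. Consequently $g=\rho$, and (2.6) gives the claim.

For a nonempty finite $\Sigma\subset S$, let $V_\Sigma=|\Sigma|^{-1}\sum_{t\in\Sigma}T(t)$. By strict convexity, each $F(T(t))$ is closed and convex, and $F(V_\Sigma)=\bigcap_{t\in\Sigma}F(T(t))$ [3]. Lemma 2.2(i) gives $g\circ Q_{V_\Sigma}\le g$.

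Let $R$ be the pointwise weak limit of $Q_{V_\Sigma}$ along an ultrafilter containing all sets $\{\Sigma:t\in\Sigma\}$. Then $R$ is a nonexpansive retraction onto $F(\mathcal S)$, and $g\circ R\le g$ by weak lower semicontinuity. Thus $Q_1=Q_R$ satisfies $g\circ Q_1\le g$. By (2.5) and Lemma 2.2(ii), also $\rho\circ Q_1\le\rho$. □

## 3 Main result

We say that the resolvents $\{J_{\lambda_n}\}$ satisfy **(R)** if
$$\|v_k-w\|-\|J_{\lambda_{n_k}}v_k-w\|\to0\quad\Longrightarrow\quad v_k-J_{\lambda_{n_k}}v_k\to0$$
for every $w\in K\cap M^{-1}(0)$, every bounded $\{v_k\}\subset K$, and every sequence of indices $\{n_k\}$, with repetitions allowed. This is the quasi-nonexpansive form of strong nonexpansiveness [1, 6]. By (2.3), it holds for every $M$ when $E$ is uniformly convex.

**Theorem 3.1** *Let $E$, $K$, $\mathcal S$, $X$ and the left regular sequence $\{\mu_n\}$ be as in Section 2, with (E1) or (E2). Let $M$ be m-accretive with $J_\lambda K\subset K$ for all $\lambda>0$. Let $T:K\to K$ be a strict pseudocontraction with $T_\kappa$ nonexpansive, where $0\le\kappa<1$. Assume that*
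$$F=F(\mathcal S)\cap M^{-1}(0)\cap F(T)\neq\emptyset .$$
*Let $f:K\to K$ be an $\alpha$-contraction, let $A$ be strongly positive with coefficient $\bar\gamma$, and let $\gamma>0$ satisfy $\alpha\gamma<\bar\gamma$. Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\delta_n\in(\kappa,1)$, $\lambda_n>0$ and $\theta_n\in(0,1]$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C3) $\kappa<\liminf\delta_n\le\limsup\delta_n<1$;

(C4) $\liminf\lambda_n>0$.

*If $K\ne E$, assume also that $A=I$, $\gamma=\bar\gamma=1$ and $\alpha_n+\beta_n\le1$. Suppose that one of the following holds:*

(a) *$\theta_n=1$ for all $n$, and (R) is satisfied;*

(b) *$E$ is strictly convex, $\theta_n\to0$, $\alpha_n/\theta_n$ decreases to $0$, and $\{\beta_n\}$, $\{\delta_n\}$, $\{\lambda_n\}$ have finite limits.*

*Then, for each $x_1\in K$, the sequence (1.2) converges strongly to the unique $p\in F$ such that*
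$$\langle(\gamma f-A)p,\,j(w-p)\rangle\le0,\qquad w\in F. \tag{3.1}$$
*If $M=0$ and $T=I$, the conclusion holds without (a), (b) or the lower bound in (C2).*

*Proof* Put $W_n=J_{\lambda_n}T_{\delta_n}$. In case (b), let $W=J_\lambda T_\delta$, where $\lambda$ and $\delta$ are the limits of the parameters. Otherwise let $W=W_1$. All these mappings are nonexpansive. With $Q_1$ from Lemma 2.6, set $V=WQ_1$.

**Step 1. We identify the limit.** Clearly $F\subset F(V)$. If $v=Vv$ and $w\in F$, then
$$\|v-w\|=\|WQ_1v-w\|\le\|Q_1v-w\|\le\|v-w\|.$$
Thus neither factor of $W$ decreases the distance to $w$. Lemma 2.3 gives $Q_1v\in F(T)$. Then (R), or strict convexity together with (2.3), gives $Q_1v\in M^{-1}(0)$. Hence $v=Q_1v\in F$. So $F(V)=F$, and we put $Q=Q_V$.

Since $\|(I+\tau A)x\|\ge(1+\tau\bar\gamma)\|x\|$ and $(I+\tau A)(I-\tau A)=I-\tau^2A^2$, we have
$$\|I-\tau A\|\le\frac{1+\tau^2\|A\|^2}{1+\tau\bar\gamma}.$$
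With $\sigma=(\bar\gamma-\alpha\gamma)/2$, it follows that for all small $\tau>0$,
$$\|I-\tau A\|+\tau\alpha\gamma\le1-\sigma\tau. \tag{3.2}$$
Fix such a $\tau_0<1$. Then $v\mapsto Q(v+\tau_0(\gamma f-A)v)$ is a contraction of $K$. Let $p$ be its fixed point and put $e=(\gamma f-A)p$, so that
$$p=Q(p+\tau_0e). \tag{3.3}$$
By (2.4), $p$ solves (3.1). The solution is unique because $A-\gamma f$ is strongly accretive.

**Step 2. We derive the basic recursion.** Put $q_n=T(\mu_n)y_n$. Then $\|q_n-p\|\le\|y_n-p\|\le\|x_n-p\|$, and
$$x_{n+1}-p-\alpha_ne=\beta_n(x_n-p)+\big((1-\beta_n)I-\alpha_nA\big)(q_n-p)+\alpha_n\gamma\big(f(x_n)-f(p)\big).$$
By (3.2) with $\tau=\alpha_n/(1-\beta_n)$, the right side has norm at most $(1-\sigma\alpha_n)\|x_n-p\|$ for large $n$. Hence $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|e\|/\sigma\}$ eventually, and all the sequences are bounded. By (2.1), for large $n$,
$$\varphi(x_{n+1}-p)\le(1-\sigma\alpha_n)\varphi(x_n-p)+\alpha_nb_n,\qquad b_n=\langle e,j(x_{n+1}-p)\rangle.$$
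Suppose that $x_n\not\to p$. Let $L^0$ be the generalized limit supplied by Lemma 2.4, so that $L^0(b_n)>0$.

**Step 3. We compare derivatives on $F(\mathcal S)$.** Put $\bar x_n=\beta_nx_n+(1-\beta_n)q_n$ and $d_n(w)=\varphi(x_n-w)$. Note that $x_{n+1}=\bar x_n+O(\alpha_n)$. Call a generalized limit $L$ *stationary at* $w\in F(\mathcal S)$ if
$$L\|x_n-y_n\|=0\quad\text{and}\quad L\big(d_{n+1}(w)-d_n(w)\big)=0.$$
The definition of $D$ gives the identity
$$\begin{aligned}&\beta_nD(x_n-w,\bar x_n-w)+(1-\beta_n)D(q_n-w,\bar x_n-w)\\&\qquad+(1-\beta_n)\big[\varphi(y_n-w)-\varphi(q_n-w)\big]\\&\quad=\beta_n\varphi(x_n-w)+(1-\beta_n)\varphi(y_n-w)-\varphi(\bar x_n-w).\end{aligned}$$
The three terms on the left are nonnegative. The right side equals $d_n(w)-d_{n+1}(w)+O(\|x_n-y_n\|+\alpha_n)$. If $L$ is stationary at $w$, each term on the left therefore has $L$-value zero. By (C2) and (2.2),
$$\rho_y(w)=\rho_q(w),\qquad\rho_q'(w)=\rho_{\bar x}'(w), \tag{3.4}$$
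$$\rho_x'(w)=\rho_{\bar x}'(w). \tag{3.5}$$
Only (3.5) uses the lower bound in (C2).

Suppose that $L$ is stationary at every point of $F(\mathcal S)$. Lemma 2.6 gives $\rho_q\circ Q_1\le\rho_q$. By Lemma 2.2(ii), this property depends only on the derivative on $F(\mathcal S)$. Hence (3.4) and (3.5) yield
$$\rho_x\circ Q_1\le\rho_x\ \text{ on }K,\qquad L(b_n)=-\langle e,\rho_x'(p)\rangle. \tag{3.6}$$
If in addition
$$\rho_x\circ Q\le\rho_x\ \text{ on }K, \tag{3.7}$$
then (3.3) and Lemma 2.2(ii) give $L(b_n)\le0$. In each of the cases (a) and (b), we now find such an $L$ with $L(b_n)>0$.

**Step 4. We treat case (a).** For $i\ge0$, define $L^i(a_n)=L^0(a_{n+i})$. By convexity of $\varphi$,
$$0\le(1-\beta_n)\big[\varphi(x_n-p)-\varphi(y_n-p)\big]\le d_n(p)-d_{n+1}(p)+O(\alpha_n).$$
Lemma 2.4(i) shows that $L^i$ vanishes on $d_n(p)-d_{n+1}(p)$. It therefore also vanishes on $\ell_n=\varphi(x_n-p)-\varphi(y_n-p)\ge0$.

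Put $z_n=T_{\delta_n}x_n$ and $r_n=\|x_n-Tx_n\|+\|z_n-y_n\|$. We have $\|y_n-p\|\le\|z_n-p\|\le\|x_n-p\|$. By Lemma 2.3 and (R), $r_n\to0$ along every subsequence on which $\ell_n\to0$. So for each $\varepsilon>0$ there is $C$ with $r_n\le\varepsilon+C\ell_n$ for large $n$, and $L^i(r_n)=0$.

By (2.3) and (C4), both $\|x_n-y_n\|$ and $\|x_n-Wx_n\|$ are $O(r_n)$. Thus
$$L^i\|x_n-y_n\|=L^i\|x_n-Wx_n\|=0. \tag{3.8}$$
Each $L^i$ is therefore stationary at $p$. By (3.5),
$$L^i\langle e,j(x_{n+1}-p)\rangle=L^i\langle e,j(x_n-p)\rangle,$$
which means that $L^i(b_n)=L^{i-1}(b_n)$ for $i\ge1$.

Let $L$ be a weak* cluster point of $N^{-1}\sum_{i<N}L^i$. It is a shift-invariant generalized limit, it satisfies (3.8), and $L(b_n)=L^0(b_n)>0$. Shift invariance makes it stationary at every point of $F(\mathcal S)$.

By (3.8), $\rho_x\circ W\le\rho_x$. Together with (3.6), this gives $\rho_x\circ V\le\rho_x$. Lemma 2.2(i) yields (3.7), a contradiction.

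**Step 5. We treat case (b).** Take $L=L^0$. Here $x_n-y_n\to0$, so $\rho_x=\rho_y$. Fix $w\in F(\mathcal S)$. Since $(1-\theta_n)I+\theta_nW_n$ is nonexpansive,
$$\|y_n-w-\theta_n(W_nw-w)\|\le\|x_n-w\|.$$
Using (2.1), convexity of $\varphi$, and $\|q_n-w\|\le\|y_n-w\|$, we obtain
$$d_{n+1}(w)\le d_n(w)+\theta_n\big[(1-\beta_n)\langle W_nw-w,j(y_n-w)\rangle+O(\alpha_n/\theta_n)\big].$$
Now $W_nw\to Ww$ by (2.3), and $1-\beta_n$ has a positive limit. Lemma 2.4(ii) shows that $L$ is stationary at $w$ and that
$$\langle w-Ww,\rho_x'(w)\rangle\ge0,\qquad w\in F(\mathcal S). \tag{3.9}$$
In particular, (3.6) holds.

For $u\in K$, let $v_\tau=\tau u+(1-\tau)Vv_\tau$ and $w_\tau=Q_1v_\tau$. Then
$$\tau(u-w_\tau)=(v_\tau-w_\tau)+(1-\tau)(w_\tau-Ww_\tau).$$
Pair this identity with $\rho_x'(w_\tau)$. The first term on the right is nonnegative by (3.6) and Lemma 2.2(ii), and the second is nonnegative by (3.9). Convexity gives $\rho_x(w_\tau)\le\rho_x(u)$. Since $w_\tau\to Q_1Qu=Qu$, we obtain (3.7), again a contradiction.

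**Step 6. We treat $M=0$ and $T=I$.** Now $y_n=x_n$, $Q=Q_1$, and $d_{n+1}(w)\le d_n(w)+O(\alpha_n)$ for every $w\in F(\mathcal S)$. By Lemma 2.4(i), $L^0$ is stationary at all these points. From (3.4) and Lemma 2.6 we get $\rho_q\circ Q\le\rho_q$. Hence (3.3), (3.4) and Lemma 2.2(ii) give
$$L^0(b_n)=-\langle e,\rho_q'(p)\rangle\le0.$$
This contradiction does not use (3.5), so the lower bound in (C2) is not needed. □

Strict convexity in case (b) cannot be weakened.

**Theorem 3.2** *Let $E$ be uniformly smooth, and fix $\kappa\in[0,1)$. The following are equivalent.*

(i) *$E$ is strictly convex.*

(ii) *There are parameter sequences for which (1.2) converges strongly to a point of $F$ for all $\mathcal S$, $X$, $\{\mu_n\}$, $M$, $T$, $f$, $A$, $\gamma$ and $x_1$ as in Theorem 3.1 with $K=E$, where (R) is not assumed.*

*The same equivalence holds for reflexive spaces with a uniformly Gâteaux differentiable norm, if (ii) is restricted to $X=\ell^\infty(S)$.*

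*Proof* If (i) holds, apply Theorem 3.1(b) with
$$\alpha_n=\frac1{n+1},\qquad\theta_n=\frac1{\sqrt{n+1}},\qquad\beta_n=\frac12,\qquad\delta_n=\frac{1+\kappa}2,\qquad\lambda_n=1.$$

If (i) fails, there are distinct unit vectors $a,b$ and a norm-one functional $x^*$ with $x^*(a)=x^*(b)=1$. The mappings $P_ax=x^*(x)a$ and $P_bx=x^*(x)b$ are norm-one projections. Let the one-element semigroup act by $P_a$, and take
$$M=I-P_b,\qquad T=A=I,\qquad\gamma=1,\qquad f\equiv a,\qquad x_1=a.$$
Then $M$ is m-accretive and $F=\mathbb Ra\cap\mathbb Rb=\{0\}$. Since $x^*\circ M=0$, we have $x^*\circ J_\lambda=x^*$. Thus $x_n=a$ implies $P_ay_n=a$ and $x_{n+1}=a$. For every choice of parameters, the sequence stays at $a\notin F$. □

This example also shows that (R) cannot be deleted from case (a). We do not know whether it can be deleted when $E$ is strictly convex.

Since uniform convexity implies (R), we obtain the following consequence.

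**Corollary 3.3** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let the data and the parameters be as in Theorem 3.1, with (C1)–(C4) and $\theta_n=1$. Then (1.2) converges strongly to the solution of (3.1). In particular, Theorem 3.1 of [8] holds without (1.3).*

We end with two applications that need no convexity assumption on the norm.

**Corollary 3.4** *Let $E$ be uniformly smooth, let $f:K\to K$ be a contraction, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1). Define $G_n$ in one of the following ways:*

(i) *$G_n=n^{-2}\sum_{i,k=0}^{n-1}S_1^iS_2^k$, where $S_1,S_2$ are commuting nonexpansive self-mappings of $K$;*

(ii) *$G_nx=t_n^{-1}\int_0^{t_n}T(s)x\,ds$, where $\{T(s):s\ge0\}$ is a strongly continuous nonexpansive semigroup on $K$ and $0<t_n\to\infty$.*

*If the corresponding common fixed point set $F$ is nonempty, then for every $x_1\in K$ the sequence*
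$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)G_nx_n$$
*converges strongly to the unique $p\in F$ with $\langle f(p)-p,j(w-p)\rangle\le0$ for all $w\in F$.*

*Proof* The averages define left regular sequences of means on $\ell^\infty(\mathbb Z_+^2)$ and $C_b(\mathbb R_+)$, respectively. Apply the last assertion of Theorem 3.1 with $\beta_n=0$, $A=I$ and $\gamma=1$. □

## References

1. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: On a strongly nonexpansive sequence in Hilbert spaces. J. Nonlinear Convex Anal. **8**, 471-489 (2007)
2. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
3. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251-262 (1973)
4. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114-126 (1974)
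5. Bruck, RE: On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. Isr. J. Math. **38**, 304-314 (1981)
6. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houst. J. Math. **3**, 459-470 (1977)
7. Casini, E, Maluta, E: Fixed points of uniformly Lipschitzian mappings in spaces with uniformly normal structure. Nonlinear Anal. **9**, 103-108 (1985)
8. Cholamjiak, P: Convergence results for the zero-finding problem and fixed points of nonexpansive semigroups and strict pseudocontractions. Fixed Point Theory Appl. **2012**, 129 (2012)
9. Domínguez Benavides, T, López Acedo, G, Xu, HK: Construction of sunny nonexpansive retractions in Banach spaces. Bull. Aust. Math. Soc. **66**, 9-16 (2002)
10. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
11. Lau, AT-M, Miyake, H, Takahashi, W: Approximation of fixed points for amenable semigroups of nonexpansive mappings in Banach spaces. Nonlinear Anal. **67**, 1211-1225 (2007)
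12. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
13. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
14. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
15. Piri, H, Kumam, P: Strong convergence theorems for fixed points of asymptotically nonexpansive semigroups in Banach spaces. Fixed Point Theory Appl. **2014**, 225 (2014)
16. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
17. Saeidi, S: Approximating common fixed points of Lipschitzian semigroup in smooth Banach spaces. Fixed Point Theory Appl. **2008**, Article ID 363257 (2008)
18. Shioji, N, Takahashi, W: Strong convergence theorems for asymptotically nonexpansive semigroups in Banach spaces. J. Nonlinear Convex Anal. **1**, 73-87 (2000)
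19. Song, Y, Xu, S: Strong convergence theorems for nonexpansive semigroup in Banach spaces. J. Math. Anal. Appl. **338**, 152-161 (2008)
20. Soori, E, Agarwal, RP, O'Regan, D: Existence of sunny nonexpansive retractions and approximation of fixed points of a representation of nonexpansive mappings. Nonlinear Anal. Model. Control **29**, 878-889 (2024)
21. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
22. Takahashi, W, Ueda, Y: On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, 546-553 (1984)
23. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)

**Acknowledgement of earlier ideas.** The use of generalized limits of squared distances comes from [16, 22]. Letting the anchor vanish faster than the step size, as in Theorem 3.1(b), appears in Bruck [4] and, for viscosity iterations in Hilbert space, in the recent work [21].
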